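# Order Statistics of Dynamic Systems with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonlinear characteristic driven by an i.i.d. input is observed with an additive disturbance that may depend on the past in any way. Neither stationarity, nor mixing, nor decay of memory is assumed. We ask when a guarantee proved for i.i.d. errors remains valid for an algorithm that uses only the ordered observations. For a bounded causal disturbance plus white Gaussian noise, an exact threshold is found. Every guarantee whose failure probability is at most $\exp(-c\log^2 n/\log\log n)$, uniformly over i.i.d. errors of the same form, carries over if $c>1/4$. This is false for $c<1/4$. If the disturbance may also depend on past outputs, the critical constant is $1/2$. For cascade systems with a bounded nonlinearity, Gaussian noise, and any square-summable impulse response, a failure probability of $\exp(-C\log^2 n)$ suffices. In all these cases, the observations in all but $O(\log^2 n)$ of any disjoint input windows are close in total variation to conditionally independent ones. Generalized cross-validation is also shown to be asymptotically optimal for the order-statistics algorithms of Greblicki and Pawlak, over a polynomial range of truncation parameters. That result needs moment and nondegeneracy conditions and an input density bounded above and below, but no Gaussian noise and no condition on memory.**

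***Index Terms*—Nonlinear system identification, order statistics, nonparametric regression, de Finetti reduction, permutation channel, cross-validation.**

## I. Introduction

Nonparametric identification takes its algorithms from regression analysis, whose theory was built for independent observations. The output of a dynamic system is dependent. Each algorithm has therefore been examined anew, usually under an assumption that the system forgets its past; see [6], [9].

Greblicki and Pawlak [5] recovered the nonlinearity of cascade and parallel systems from observations sorted by the input. Their key lemma shows that, for a stable linear subsystem, sorting reduces the correlation between disturbances to order $1/n$. They stressed that the output need not be mixing, suggested an extension to square-summable impulse responses, and left the optimality of cross-validation open. A general question lies behind these remarks. How much of the theory for independent data holds for the ordered observations of a dynamic system, and is any restriction on memory needed?

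In this paper, we answer the question for i.i.d. inputs, without restricting memory. The starting point is an inequality for any sequence whose conditional densities lie in a convex class. Once time order is discarded, its density is bounded by a sum of product functions, and the number of terms depends only on the size of the class (Theorem 1). Thus every sufficiently rare event for i.i.d. errors is also rare for the dynamic system (Theorem 2).

Our main result determines how rare the event must be (Theorem 3). For a bounded causal disturbance plus white Gaussian noise, the critical probability is

$$\exp\left\{-\left(\frac{\gamma}{4}+o(1)\right)\frac{\log^2 n}{\log\log n}\right\}.$$

Here $\gamma=1$ if the disturbance depends on past inputs, and $\gamma=2$ if it may also depend on past outputs. In particular, all guarantees that fail with probability at most $\exp(-n^c)$, uniformly over the corresponding i.i.d. errors, carry over with their constants unchanged.

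We then give two applications. Theorem 4 shows that, for the same systems, most local windows of data are nearly conditionally independent in total variation. Theorem 5 answers the question of [5] on generalized cross-validation, under the assumptions listed in Section VI.

Earlier comparisons of dependent and independent samples restrict the dependence. Hart [10] formulated the principle of whitening by windowing, and Neumann [14] coupled density estimates from weakly dependent and independent data. De Bernardini, Gallesco, and Popov [1] bounded the total variation between the unordered sample of a Markov chain and an i.i.d. sample, for Hölder transition densities uniformly comparable with the stationary one. Han and Niles-Weed [8] obtained bounds uniform in $n$ for shuffled independent observations with different laws. In our terms, their disturbances are fixed in advance and do not react to the input.

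Arbitrary disturbances have been treated for particular procedures, e.g., in linear regression by Goldenshluger and Polyak [4]. Haghtalab, Roughgarden, and Shetty [7] embed an adaptively generated sample in a larger i.i.d. one, which transfers monotone properties. Bounds by mixtures of product laws are known as de Finetti reductions [2], [11], but their constants grow with the size of a finite alphabet. Our observations are continuous and our events are arbitrary. To our knowledge, neither the reduction in this setting nor its exact threshold has been obtained before.

Two borrowed ideas are essential. The change of variables in Lemma 1 is an analytic form of the soft local times of Popov and Teixeira [15]. The lower bound treats sorting as a noisy permutation channel, studied for finite alphabets by Makur [13] and Tang and Polyanskiy [17].

## II. Preliminaries

Logarithms are natural. We write TV for total variation distance and KL for relative entropy. The letter $C$ denotes constants that may change from line to line.

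We attach distinct times $\tau_1,\dots,\tau_n\in[0,1]$ to $n$ observations. A measurable function $w(t,\tau)$ is called *causal* if it depends on $\tau$ only through the pairs $(i,\tau_i)$ with $\tau_i<t$.

*Lemma 1:* Let $w_1,\dots,w_n$ be nonnegative causal functions, and let $c_{ji}$, $j\le N$, $i\le n$, be nonnegative numbers. Suppose that for every $\tau$ there is a $j$ such that

$$\int_0^1 w_i(t,\tau)\,dt\le c_{ji},\qquad i=1,\dots,n.$$

Then

$$\int_{[0,1]^n}\prod_{i=1}^n w_i(\tau_i,\tau)\,d\tau\le\sum_{j=1}^N\prod_{i=1}^n c_{ji}.$$

*Proof of Lemma 1:* We may assume $w_i>0$, by adding a constant to all $w_i$ and $c_{ji}$ and letting it decrease to zero. Define

$$s_i(\tau)=\int_0^{\tau_i}w_i(t,\tau)\,dt .$$

The map $\tau\mapsto s$ is injective. Indeed, let $\tau\ne\tau'$, and let $t$ be the smallest value of $\min(\tau_i,\tau_i')$ over the coordinates that differ. Say $t=\tau_i<\tau_i'$. The two histories agree before $t$, so

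$$s_i(\tau')-s_i(\tau)=\int_t^{\tau_i'}w_i(v,\tau')\,dv>0.$$

On the simplex $\tau_1<\dots<\tau_n$, the coordinate $s_i$ depends only on $\tau_1,\dots,\tau_i$. It is absolutely continuous and strictly increasing in $\tau_i$, with derivative $w_i(\tau_i,\tau)$. Substituting one coordinate at a time, starting from the last, shows that the integral over this simplex equals the volume of its image. The same holds for every ordering. The images are disjoint and lie in the union of the boxes $\prod_i[0,c_{ji}]$. □

We call nonnegative measurable functions $h_1,\dots,h_N$ *envelopes* of a class $\mathcal P$ if every $p\in\mathcal P$ satisfies $p\le h_j$ everywhere, for some $j$.

*Theorem 1:* Let $X_1,\dots,X_n$ take values in a $\sigma$-finite measure space. Suppose that each $X_t$ has a jointly measurable conditional density given $X_1,\dots,X_{t-1}$, and that this density always belongs to a convex class $\mathcal P$ with envelopes $h_1,\dots,h_N$. Then the randomly permuted sample has a density $s$ satisfying

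$$s(x_1,\dots,x_n)\le\sum_{j=1}^N\prod_{i=1}^n h_j(x_i).\tag{1}$$

*Proof of Theorem 1:* Fix $x$. Let $p_t$ be the conditional density of the next observation when the points $x_i$ with $\tau_i<t$ have been seen in order of their times. After the last point, let $p_t$ be a fixed member of $\mathcal P$. Independent uniform times induce a uniform permutation, so

$$s(x)=\int_{[0,1]^n}\prod_i p_{\tau_i}(x_i)\,d\tau.\tag{2}$$

The average $\int_0^1p_t\,dt$ is a finite convex combination of members of $\mathcal P$, and hence lies below some $h_j$. Apply Lemma 1 with $w_i=p_t(x_i)$ and $c_{ji}=h_j(x_i)$. □

## III. Reduction to Independent Observations

We observe pairs $(U_t,Y_t)$, $t=1,\dots,n$, $n\ge3$, where

$$Y_t=\mu(U_t)+D_t .$$

The function $\mu$ is measurable, and the inputs have a common law $F$ on a standard Borel space. The basic assumption is that

$$U_t\ \text{is independent of}\ (U_1,\dots,U_{t-1},D_1,\dots,D_t).\tag{3}$$

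An event is *symmetric* if it is invariant under permutations of the pairs. For a scalar input with a density, these are the events determined by the ordered observations $(U_{(i)},Y_{[i]})$, where $Y_{[i]}$ is the output paired with the $i$th smallest input.

In a *system with Gaussian noise*, $D_t=\xi_t+Z_t$. The inputs are i.i.d., the $Z_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and a random element $\omega$ holds the initial state and any internal randomness. These three sources are independent. The system is *open-loop* if

$$\xi_t=\Phi_t(\omega,U_1,\dots,U_{t-1}),$$

and is a *system with feedback* if $\Phi_t$ may also depend on $D_1,\dots,D_{t-1}$. The maps $\Phi_t$ are arbitrary measurable functions and may depend on $n$. Feedback acts on the disturbance only, and the input remains i.i.d.

Let $Q_p$ be the law of $n$ independent pairs whose errors have density $p$ and are independent of the inputs. Let $\mathcal P_a$ be the convex class of mixtures of $N(\xi,\sigma^2)$ densities over $|\xi|\le a$, and put

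$$Q_a^*(A)=\sup_{p\in\mathcal P_a}Q_p(A).$$

*Theorem 2:* Let $A$ be a symmetric event.

(i) If (3) holds and the $D_t$ take values in a set of $r$ points, then

$$P(A)\le\{e(n+1)\}^r\sup_pQ_p(A),$$

where $p$ ranges over the laws on that set.

(ii) For every system with Gaussian noise, with or without feedback, and every $a>0$,

$$P(A)\le e^{C(a^2/\sigma^2+\log n)^2}Q_a^*(A)+\frac1n+P\Big(\max_{t\le n}|\xi_t|>a\Big),$$

where $C$ is an absolute constant.

*Remark 1:* The cascade and parallel systems of [5] have $\xi_t=\sum_{j\ge1}g_jW_{t-j}$, where $W_t$ is a bounded centered function of $U_t$. Assume only that $\sum g_j^2<\infty$. By Hoeffding's inequality, the last term in (ii) is at most $1/n$ for $a=C\sqrt{\log n}$. With Gaussian noise, the factor in (ii) is then $\exp\{O(\log^2n)\}$, however slowly the impulse response decays.

*Proof of Theorem 2:* We apply Theorem 1 to $X_t=(U_t,D_t)$, with $F$ as the reference measure in the first coordinate. By (3), the conditional densities are functions of the second coordinate alone.

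For (i), round each probability up to a multiple of $1/n$. This gives at most $(n+1)^r$ envelopes, each of mass at most $1+r/n$. Normalizing them in (1) costs a factor of at most $e^r$.

For (ii), take $\sigma=1$ and clip each $\xi_t$ to $[-a,a]$. The clipping accounts for the last term. Fix $\omega$, let $\varphi$ be the standard normal density, and set

$$\rho=a+2\sqrt{\log n},\qquad I=[-\rho,\rho].\tag{4}$$

A mixture with mixing law $\nu$ satisfies

$$\frac{p(z)}{\varphi(z)}=\sum_{k\ge0}m_k\frac{(az)^k}{k!},\qquad m_k=\int(\xi/a)^ke^{-\xi^2/2}\nu(d\xi)\in[-1,1].$$

On $I$, this ratio is at least $e^{-3\rho^2/2}$.

We now match moments, as is usual for normal mixtures [3]. Group the mixtures by placing each $m_k$, $k\le\lceil8\rho^2\rceil$, in a cell of length $e^{-4\rho^2}$. The number $N$ of groups satisfies $\log N\le C\rho^4$. For $k>8\rho^2$ and $z\in I$, we have $|az|^k/k!\le e^{-k}$. Two ratios from one group therefore differ on $I$ by at most $2e^{-3\rho^2}$, a relative error below $1/n$.

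Choose one member $p_j$ of each group, and define

$$h_j(z)=\begin{cases}(1+1/n)p_j(z),&z\in I,\\ \varphi(|z|-a),&z\notin I.\end{cases}\tag{5}$$

These functions are envelopes of $\mathcal P_a$, and their mass outside $I$ is at most $n^{-2}$. With probability at least $1-1/n$, all the $D_t$ lie in $I$. By (1), the corresponding part of $A$ has probability at most $eNQ_a^*(A)$. □

## IV. The Exact Threshold

In this section, $a$ and $\sigma$ are fixed positive numbers. Write

$$L=\log n,\qquad \ell=\log\log n.$$

Let $\mathcal S_1$ be the class of open-loop systems with Gaussian noise and $|\xi_t|\le a$. Let $\mathcal S_2$ be the corresponding class with feedback.

*Theorem 3:* Let $\gamma\in\{1,2\}$.

(i) If $c>\gamma/4$ and symmetric events $A_n$ satisfy $Q_a^*(A_n)\le e^{-cL^2/\ell}$, then

$$\sup_{\mathcal S_\gamma}P(A_n)\to0\qquad\text{as }n\to\infty.$$

(ii) If $c<\gamma/4$ and $F$ has no atoms, there are symmetric events $A_n$ and systems in $\mathcal S_\gamma$, depending on $n$, such that $Q_a^*(A_n)\le e^{-cL^2/\ell}$ for large $n$, while $P(A_n)\to1$.

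*Remark 2:* The threshold has a simple meaning. After sorting, a system can signal information about its past inputs through the empirical distribution of its disturbances. It can set the $j$th moment of that distribution to roughly $(nL^{-j})^{\gamma/2}$ distinguishable values. Multiplying over $j\le L/\ell$ gives $\exp\{\gamma L^2/(4\ell)\}$ to leading order in the exponent. Part (i) shows that no other use of memory does better.

*Remark 3:* Part (i) requires no regularity of the algorithm. For example, a distribution-free confidence set for $\mu$ based on ranks, run at level $e^{-cL^2/\ell}$ with $c>\gamma/4$, has coverage tending to one uniformly over $\mathcal S_\gamma$.

*Proof of Theorem 3:* Part (ii) is proved in Appendix B. For (i), we alter the system slightly so that its average density in (2) needs few envelopes.

Take $\sigma=1$, fix $\omega$, and fix a small $\eta>0$. All $o(1)$ terms below depend only on $n$, $a$, and $\eta$.

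*Step 1: Expansion.* Conditioning each successive $D_t$ to lie in the interval $I$ of (4) changes the law of the data by at most $1/n$ in total variation. The conditional density becomes

$$k_\xi(z)=\frac{\varphi(z-\xi)1_I(z)}{\int_I\varphi(y-\xi)\,dy}=k_0(z)\,v(\xi)e^{\xi z},\qquad e^{-a^2/2}\le v(\xi)\le2.$$

Let $\psi_j$ be $(z/\rho)^j$ minus its mean under $k_0$, so that $|\psi_j|\le2$ on $I$. Expanding the exponential gives

$$k_\xi=k_0\Big(1+\sum_{j\ge1}\alpha_j(\xi)\psi_j\Big),\qquad|\alpha_j(\xi)|\le b_j:=\frac{2(a\rho)^j}{j!}.$$

Moreover, $k_\xi\ge2\varepsilon k_0$, where $\varepsilon=\frac12e^{-a^2/2-a\rho}=n^{-o(1)}$.

Put $j_0=\lceil3\eta L/\ell\rceil$. Since $j!\ge(j/e)^j$,

$$b_j\le\exp\{-(1/2-o(1))\,j\ell\}\qquad\text{uniformly in }j>j_0.\tag{6}$$

*Step 2: Modification.* Generate the observations at independent uniform times $\tau_i$, as in (2). Let $p_t$ be the current density $k_\xi$, with coefficients $\alpha_j(t)$. After the last observation, take $\xi=0$. For $j>j_0$, define

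$$\theta_j=\min\{1,(n^{1/2+\eta}b_j)^{-\gamma}\}.$$

On $[1-\theta_j,1]$, replace $\alpha_j(t)$ by the constant that rounds $\int_0^{1-\theta_j}\alpha_j(t)\,dt$ to the nearest multiple of $\theta_jb_j$. In other words, the new coefficient integrates over $[0,1]$ to that multiple. The constant lies in $[-b_j,b_j]$ and is determined by the history before $1-\theta_j$. It is zero if $\theta_j=1$.

The resulting function $\tilde p_t$ is causal and integrates to one. Furthermore,

$$|p_t-\tilde p_t|\le\varepsilon\,\delta(t)\,k_0,\qquad\delta(t):=\frac4\varepsilon\sum_{j>j_0}b_j1\{t\ge1-\theta_j\}.\tag{7}$$

By (6) and the identity $b_j\theta_j^{1/\gamma}=\min(b_j,n^{-1/2-\eta})$,

$$\|\delta\|_\infty\le n^{-\eta+o(1)},\qquad\|\delta\|_1\le\|\delta\|_\gamma\le n^{-1/2-\eta+o(1)}.\tag{8}$$

Thus $\tilde p_t\ge\varepsilon k_0$ for large $n$, and $\tilde p_t$ is a density.

Let $P^\circ$ and $\tilde P$ be the laws of the labeled pairs $(U_i,D_i)$ generated with $p_t$ and $\tilde p_t$, respectively, when the times are not observed. Then $P^\circ$ is the law of the randomly permuted sample from the conditioned system.

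*Step 3: Counting.* Group all histories according to the average $\int_0^1\tilde p_t\,dt$. Two histories are in the same group if their averaged coefficients agree for $j>j_0$ and lie in the same cells of length $n^{-2}$ for $j\le j_0$.

An index $j\le j_0$ contributes at most $n^3$ possibilities. An index $j>j_0$ contributes at most $3/\theta_j$, and only one if $\theta_j=1$. By (6), $\theta_j<1$ for only $O(L/\ell)$ indices. Using $\sum_{j\ge1}(x-jy)_+\le x^2/(2y)$, we find that the number $N$ of groups satisfies

$$\log N\le\big\{\gamma(1/2+\eta)^2+9\eta+o(1)\big\}L^2/\ell.\tag{9}$$

Choose one average from each group, and call these densities $q_1,\dots,q_N$. Each is at least $\varepsilon k_0$, and averages from one group differ by at most $2j_0n^{-2}k_0$. For large $n$, every history therefore satisfies

$$\int_0^1\tilde p_t\,dt\le(1+1/n)q_m\qquad\text{for some }m\le N.\tag{10}$$

Lemma 1 now yields

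$$\tilde P(A_n)\le e\sum_{m=1}^NQ_{q_m}(A_n).\tag{11}$$

*Step 4: Return to $\mathcal P_a$.* For the history that defines $q_m$, let $p\in\mathcal P_a$ be the time average of the untruncated densities $\varphi(\cdot-\xi)$. By (7) and (8), $|q_m/p-1|\le n^{-(1+\eta)/2}$ on $I$ for large $n$. The mass of $p$ outside $I$ is at most $n^{-2}$. A second-order expansion gives

$$\int(q_m/p)^Lp\le1+Ln^{-2}+L^2n^{-1-\eta}.$$

Hölder's inequality then implies

$$Q_{q_m}(A_n)\le2\,Q_a^*(A_n)^{1-1/L}.\tag{12}$$

It remains to show that the modification cannot be detected. This is the content of the following lemma, proved in Appendix A.

*Lemma 2:* For $\gamma=1$ and for $\gamma=2$, $\mathrm{TV}(P^\circ,\tilde P)\to0$ uniformly over $\mathcal S_\gamma$.

From Lemma 2, (11), and (12),

$$P(A_n)\le2eN\,Q_a^*(A_n)^{1-1/L}+o(1).$$

If $c>\gamma/4$, choose $\eta$ so that the constant in (9) is smaller than $c$. The right side then tends to zero uniformly in $\omega$ and in the system. □

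## V. Local Properties

Pointwise limit laws concern events whose probability is not small, so Theorem 3 does not apply to them directly. They can be reached by dividing the bound (1) among disjoint input windows.

For a set $B$ of inputs, let $P_B$ be the law of the unordered collection of pairs with $U_t\in B$. Given a distribution $\Pi$ on $\mathcal P_a$, define a law $R_B$ as follows. Draw $p$ from $\Pi$, and then draw a Poisson number, with mean $nF(B)$, of independent pairs. Their inputs have law $F(\cdot\mid B)$, and their errors have density $p$ and are independent of the inputs.

*Theorem 4:* For every system with Gaussian noise and $|\xi_t|\le a$, with or without feedback, there is a distribution $\Pi$ such that, for all disjoint sets $B_1,\dots,B_M$,

$$\sum_{m=1}^M\mathrm{TV}^2(P_{B_m},R_{B_m})\le C(a^2/\sigma^2+\log n)^2.$$

The constant $C$ is absolute.

*Remark 4:* The bound does not depend on $M$. For fixed $a/\sigma$, all but $O(\epsilon^{-2}\log^2n)$ windows are within $\epsilon$ of conditionally independent data, whereas a typical bandwidth produces a power of $n$ windows. The approximation covers every symmetric local statistic, including local medians and local likelihood estimates. For the systems of Remark 1 with Gaussian noise, the same holds with $\epsilon+1/n$ in place of $\epsilon$.

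*Proof of Theorem 4:* The envelopes (5) do not depend on $\omega$, so (1) holds unconditionally. Let $\bar h_j=h_j/\int h_j$. Then $\int h_j\le1+2/n$ and $\mathrm{TV}(\bar h_j,p_j)=O(n^{-2})$.

Given the permuted sample, draw an index $J$ with probabilities proportional to $\prod_ih_j(D_i)$, and let $\pi_j=P(J=j)$. By (1), the law of the sample given $J=j$ has density at most $e^2/\pi_j$ with respect to $Q_{\bar h_j}$.

Regarded as a point process, $Q_{\bar h_j}$ is the Poisson process with intensity $nF(du)\bar h_j(z)\,dz$, conditioned to have $n$ points. That event has probability at least $1/(e\sqrt n)$. Given $J=j$, the relative entropy of the data with respect to this Poisson process is thus at most

$$3+\tfrac12\log n+\log(1/\pi_j).$$

A Poisson process has independent restrictions to disjoint windows, and relative entropy with respect to a product law is superadditive. Average over $j$ and use convexity. The relative entropies of the $P_{B_m}$ with respect to the corresponding Poisson mixtures then sum to at most $3+\frac12\log n+\log N$.

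Let $\Pi$ give mass $\pi_j$ to $p_j$. Replacing $\bar h_j$ by $p_j$ changes the $m$th mixture by $O(F(B_m)/n)$ in total variation. Pinsker's inequality completes the proof. □

## VI. Selection of the Truncation Parameter

We now return to the algorithms of [5]. The input lies in $[-\pi,\pi]$, and Gaussian noise is no longer assumed. With $U_{(0)}=-\pi$ and $2\pi K_q(u)=\sum_{|k|\le q}e^{iku}$, let $\hat\mu_q(u)$ be either of

$$\sum_{j=1}^nY_{[j]}\int_{U_{(j-1)}}^{U_{(j)}}K_q(u-v)\,dv,\qquad\sum_{j=1}^nY_{[j]}(U_{(j)}-U_{(j-1)})K_q(u-U_{(j)}).$$

Let $\bar D$ and $s^2=(n-1)^{-1}\sum_t(D_t-\bar D)^2$ be the sample mean and variance of the disturbance. A constant disturbance cannot be separated from $\mu$, so we measure the error by

$$\mathrm{Err}(q)=\frac1n\sum_{t=1}^n\big(\hat\mu_q(U_t)-\mu(U_t)-\bar D\big)^2.$$

The generalized cross-validation criterion is

$$G(q)=\frac1n\sum_{t=1}^n\big(Y_t-\hat\mu_q(U_t)\big)^2\Big(1-\frac{2q+1}n\Big)^{-2}.$$

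*Theorem 5:* Let (3) hold, and let the input density lie between two positive constants on $[-\pi,\pi]$. Let $0<\kappa<1/2$. Suppose that $\sup_tE|D_t|^p<\infty$ for some $p>4/\kappa$, and that $1/s^2$ is bounded in probability. If $\hat q$ minimizes $G$ over $n^\kappa\le q\le n^{1-\kappa}$, then

$$\frac{\mathrm{Err}(\hat q)}{\min_{n^\kappa\le q\le n^{1-\kappa}}\mathrm{Err}(q)}\to1\qquad\text{in probability.}$$

*Remark 5:* The conditions on the disturbance hold for all systems of Remark 1 whose i.i.d. zero-mean output noise has positive variance and a finite $p$th moment. If $\sum|g_j|<\infty$, then $\bar D=O_P(n^{-1/2})$, and $\bar D$ may be omitted from $\mathrm{Err}$. Our penalty uses $2q+1$, the asymptotic trace of the smoother. The example proposed in [5] uses $\pi(2q+1)$.

Let $H=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^T$ and $\mathbf e=H(D_1,\dots,D_n)^T$. A matrix function of the inputs is *equivariant* if permuting the inputs permutes its rows and columns accordingly. The next lemma takes the place of the covariance bound of [5].

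*Lemma 3:* Let (3) hold, let $B$ be equivariant, and let $a>0$. Outside an event of probability at most $n^{-2}$, the inequality $\max_t|D_t|\le a$ implies

$$|\mathbf e^TB\mathbf e-s^2\operatorname{tr}(HB)|\le Ca^2\|B\|_F\log n,$$

where $\|\cdot\|_F$ is the Frobenius norm and $C$ is absolute.

*Proof of Lemma 3:* We may take $B$ symmetric and clip $D_t$ to $[-a,a]$. The left side equals $|D^TB^\circ D|$, where

$$B^\circ=HBH-\frac{\operatorname{tr}(HB)}{n-1}H.$$

Note that $B^\circ\mathbf 1=0$, $\operatorname{tr}B^\circ=0$, and $\|B^\circ\|_F\le\|B\|_F$.

Suppose first that $y$ has i.i.d. coordinates in $\{-2,0,2\}$, independent of the inputs. Then $y^TB^\circ y$ is unchanged by centering $y$ and has conditional mean zero. The Hanson–Wright inequality [16] gives

$$P(|y^TB^\circ y|>x\|B\|_F)\le2e^{-c_0x},\qquad x\ge1,$$

with $c_0>0$ absolute. This event is symmetric. By Theorem 2(i), the bound holds with the extra factor $\{e(n+1)\}^3$ for every sequence $y$ with these values that satisfies (3).

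Write $D_t=a\sum_{k\ge1}2^{-k}d_{k,t}$ with digits $d_{k,t}=\pm1$. Every sequence $d_k\pm d_l$ satisfies (3). Apply the bound to each of them with $x=C(\log n+k+l)$. For $C$ large, the failure probabilities sum to at most $n^{-2}$. Polarization and summation with weights $a^22^{-k-l}$ complete the proof. □

*Proof of Theorem 5:* Given Lemma 3, we follow the pattern of Li's argument for independent errors [12]. All bounds below hold in probability, uniformly over the range of $q$.

Write the fitted values as $MY$. The matrix $M$ is equivariant and has rank at most $2q+1$. The largest spacing is $O(n^{-1}\log n)=o(1/q)$. By the Chernoff bound, every arc of length $1/q$ contains $O(n/q)$ inputs. With distance measured on the circle,

$$|M_{ij}|\le\frac{C\log n}n\cdot\frac q{1+q\operatorname{dist}(U_i,U_j)}.$$

The absolute row and column sums are therefore $O(\log^2n)$. Since also $K_q(x)=K_q(0)(1+O(q|x|))$, we obtain

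$$\|M\|=O(\log^2n),\qquad\|M\|_F=O(\sqrt q\log^2n),\qquad\operatorname{tr}(HM)=(2q+1)(1+o(1)).$$

In particular, $\|MH\|_F^2\ge\operatorname{tr}^2(HM)/(2q+1)\ge q$.

Let $\boldsymbol\mu=(\mu(U_t))_{t\le n}$, and put

$$\mathbf r=(M-\mathrm{Id})(\boldsymbol\mu+\bar D\mathbf 1),\qquad R=|\mathbf r|^2+s^2\|MH\|_F^2.$$

Then

$$n\,\mathrm{Err}(q)=|\mathbf r|^2+2\mathbf r^TM\mathbf e+\mathbf e^TM^TM\mathbf e,$$

$$|Y-MY|^2=|\mathbf e|^2+n\,\mathrm{Err}(q)-2\mathbf r^T\mathbf e-2\mathbf e^TM\mathbf e.$$

Take $a=n^\beta$ with $1/p<\beta<\kappa/4$. Then $\max_t|D_t|\le a$ with probability tending to one, and on this event $s^2\le2a^2$.

Apply Lemma 3 to three matrices: $M$, $M^TM$, and the orthogonal projection onto the span of $(M-\mathrm{Id})\boldsymbol\mu$, $(M-\mathrm{Id})\mathbf 1$, and their images under $M^T$. That span has dimension at most four and contains $\mathbf r$ and $M^T\mathbf r$. The projection of $\mathbf e$ onto it has length $O(a\sqrt{\log n})$.

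Consequently, the two linear terms above, and the deviations of the two quadratic terms from $s^2\|MH\|_F^2$ and $s^2\operatorname{tr}(HM)$, are all

$$O\big(a^2(|\mathbf r|+\sqrt q)\log^5n\big)=o(R).$$

It follows that $n\,\mathrm{Err}(q)=R(1+o(1))$ and

$$|Y-MY|^2=(n-1)s^2+n\,\mathrm{Err}(q)-2s^2(2q+1)+o(R).$$

The penalty factor equals $1+(2+o(1))(2q+1)/n$, and $s^2q\le R$. Hence

$$nG(q)=(n-1)s^2+n\,\mathrm{Err}(q)(1+o(1)).$$

The first term does not depend on $q$, which proves the theorem. □

## VII. Other Systems

Theorems 2–4 allow any standard Borel input space. They therefore cover multi-input systems and every algorithm that ignores time labels, including algorithms built on multivariate analogs of spacings, as suggested in [5].

Stationary colored Gaussian noise with a positive one-step prediction variance is also covered. Its innovation plays the role of $Z_t$, and its predictable part is added to $\xi_t$. That part is $O(\sqrt{\log n})$ with probability tending to one, so Theorem 2(ii) applies.

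Some restriction on the noise is necessary. If $D_t=U_{t-1}$ and the input has a density, then $n-1$ disturbances coincide with observed inputs. This symmetric event has probability zero when the errors are independent of the inputs.

The experimenter can, however, supply the noise. Suppose that (3) holds and $|D_t|\le1$. Adding independent $N(0,n^{-2\kappa})$ variables to the outputs, with any $\kappa>0$, gives data with the law of an open-loop system with Gaussian noise. Theorem 2(ii) then holds with the factor $\exp\{O(n^{4\kappa})\}$.

## VIII. Final Remarks

For an i.i.d. input, a bounded causal disturbance, and Gaussian noise, we have found the exact confidence level at which results for independent errors pass to ordered observations. No property of the memory enters. Output feedback doubles the critical exponent.

The extremal systems in Theorem 3 are nonlinear and depend on $n$. For a fixed cascade system, our bounds are sufficient conditions, and we do not claim that they are sharp. For other noise laws, Theorem 1 gives an upper bound whenever envelopes can be counted, but we have not determined the exact threshold. Theorem 5 requires more moments than [5] and an upper bound on the input density, and it does not treat the leave-one-out criterion.

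## Appendix A

*Proof of Lemma 2:* Let first $\gamma=2$. By (7) and $\tilde p_t\ge\varepsilon k_0$,

$$\mathrm{KL}(p_t\|\tilde p_t)\le\int\frac{(p_t-\tilde p_t)^2}{\tilde p_t}\le\delta^2(t).$$

Condition on the times and use the chain rule. This gives $\mathrm{KL}(P^\circ\|\tilde P)\le n\|\delta\|_2^2$, which tends to zero by (8).

Now let $\gamma=1$. The modification is larger, and we must use the fact that the times are hidden. Since the system is open-loop, $p_t$ and $\tilde p_t$ depend only on the times and the inputs. Given these, the disturbances are independent under both laws. We generate them in two stages.

In the first stage, draw independent marks $S_i$. With probability $\varepsilon$, $S_i$ is an erasure symbol $*$. Otherwise $S_i\in I$, with subprobability density $\tilde p_{\tau_i}-\varepsilon k_0$.

In the second stage, set $D_i=S_i$ if $S_i\ne*$. If $S_i=*$, draw $D_i$ from $k_0$ to obtain $\tilde P$, or from $k_0(1+\Delta_i)$ to obtain $P^\circ$, where

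$$\Delta_i=\frac{p_{\tau_i}-\tilde p_{\tau_i}}{\varepsilon k_0},\qquad|\Delta_i|\le\delta(\tau_i),\qquad\int\Delta_ik_0=0.$$

Put $O=(U_i,S_i)_{i\le n}$. The pair $(\tau,O)$ has the same law in both constructions. The likelihood ratio of $(O,D)$ is therefore

$$\Lambda=E_{\tau\mid O}\prod_{i:S_i=*}(1+\Delta_i(D_i)).$$

It suffices to show that $\tilde E|\Lambda-1|\to0$.

Call $\tau$ *good* if $\sum_i\delta(\tau_i)\le\sqrt n$. By Markov's inequality and (8), $\tau$ is good with probability tending to one. Let $\Lambda'$ be defined as $\Lambda$, with the indicator of a good $\tau$ inserted. Then $\tilde E|\Lambda-\Lambda'|\to0$. If $\tau,\tau'$ are independent draws from the conditional law given $O$, then

$$\tilde E(\Lambda'^2\mid O)\le E_{\tau,\tau'\mid O}\Big[1\{\tau\text{ good}\}\exp\Big\{\sum_{i:S_i=*}\delta(\tau_i)\delta(\tau_i')\Big\}\Big].\tag{A.1}$$

We bound the expectation over $\tau'$ by Lemma 1. The conditional density of $\tau'$ is $\prod_iw_i(\tau_i',\tau')/f(O)$. Here $f$ is the density of $O$, and the causal functions $w_i$ are

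$$w_i(t,\tau')=\begin{cases}\varepsilon,&S_i=*,\\(\tilde p_t-\varepsilon k_0)(S_i),&S_i\ne*.\end{cases}$$

Define $c_m(*)=\varepsilon$ and $c_m(z)=(1+1/n)q_m(z)-\varepsilon k_0(z)$. Each $c_m$ is nonnegative and has total mass $1+1/n$. Put

$$V(O)=\sum_{m=1}^N\prod_{i=1}^nc_m(S_i).$$

Fix a good $\tau$, and multiply each $w_i$ with $S_i=*$ by $\exp\{L^2\delta(\tau_i)\delta(t)\}$. By (8), the exponent is at most one for large $n$. The integral of $w_i$ thus grows by a factor of at most $1+2L^2\delta(\tau_i)\|\delta\|_1$. The product of these factors is at most $\exp(2L^2\sqrt n\|\delta\|_1)\le2$. Lemma 1 and (10) give

$$E_{\tau'\mid O}\exp\Big\{L^2\sum_{i:S_i=*}\delta(\tau_i)\delta(\tau_i')\Big\}\le\frac{2V(O)}{f(O)}.$$

By Jensen's inequality, (A.1) is at most $(2V/f)^{1/L^2}$.

Since $E(V/f)\le eN$, we have $V/f\le nN$ with probability at least $1-e/n$. On this event,

$$\tilde E\big((\Lambda'-1)^2\mid O\big)\le(2nN)^{1/L^2}-1+2P(\tau\text{ not good}\mid O).$$

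By (9), $(2nN)^{1/L^2}\to1$. On the complementary event, $\tilde E(|\Lambda'-1|\mid O)\le2$. Hence $\tilde E|\Lambda'-1|\to0$, and the lemma follows. □

## Appendix B

*Proof of Theorem 3(ii):* Take $\sigma=1$ and fix a small $\eta>0$. The system will compute a word from its early inputs and write that word into symmetric statistics of the disturbances.

### B.1 Controlled Sums

Let $T_j$ be the Chebyshev polynomials, and define the real polynomials

$$\chi_j(z)=E\,T_j\big((z+iZ')/a\big),\qquad Z'\sim N(0,1).$$

For independent standard normal $Z$ and $Z'$, we have $E(Z+iZ')^k=0$ for all $k\ge1$. Hence $E\chi_j(\xi+Z)=T_j(\xi/a)$.

Put $p=3/\eta$. Use $|T_j(z)|\le(2|z|+1)^j$ and the Gaussian moment bounds. For $|\xi|\le a$, $j\le L/\ell$, and large $n$, they give

$$\|\chi_j(\xi+Z)\|_p\le\beta_j:=(C_a\sqrt L)^j,$$

where $C_a\ge1$ depends only on $a$. Let $d$ be the largest integer with $\beta_d\le n^{1/2-2\eta}$. Then $d\le L/\ell$.

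At each step, the system chooses controls $v_1,\dots,v_d\in[-1,1]$. It then draws $\xi_t$ from the density $1+d^{-1}\sum_jv_jT_j(\xi/a)$ with respect to the arcsine law on $[-a,a]$. By orthogonality, the sum

$$S_j(t)=\sum_{s\le t}\chi_j(D_s)$$

has conditional drift $v_j/(2d)$ at that step. Let $M_j$ be its martingale part. By the inequalities of Burkholder and Markov,

$$|M_j(t)-M_j(s)|\le n^\eta\beta_j\sqrt{t-s}\qquad\text{for all }j\le d,\ 0\le s<t\le n,\tag{B.1}$$

except on an event of probability $O(dn^2n^{-\eta p})=o(1)$.

Let $m=\lfloor n/L\rfloor$. All controls are zero up to time $n-m$. At that time the system chooses targets $y_j$ with $|y_j|\le m/(4d)$.

For $\gamma=1$, it then uses the constant controls $v_j=2dy_j/m$. By (B.1),

$$|S_j(n)-y_j|\le n^{1/2+\eta}\beta_j.\tag{B.2}$$

For $\gamma=2$, it uses $v_j=1$ when $S_j(t-1)\le y_j$, and $v_j=-1$ otherwise. Suppose that $S_j(n)>y_j$. The sum cannot have stayed above $y_j$ throughout $[n-m,n]$, since (B.1) would then give

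$$S_j(n)\le n^{1-\eta}-\frac m{2d}<-\frac m{4d}.$$

Let $s$ be the last time in that interval with $S_j(s)\le y_j$. Then

$$S_j(n)-y_j\le\frac1d-\frac{n-s}{2d}+n^\eta\beta_j\sqrt{n-s}.$$

Maximizing over $n-s$, and treating the opposite sign in the same way, we obtain

$$|S_j(n)-y_j|\le2dn^{2\eta}\beta_j^2.\tag{B.3}$$

Space the admissible targets by three times the bound in (B.2) or (B.3). For large $n$, coordinate $j$ then has at least $(n^{1/2-2\eta}/\beta_j)^\gamma$ targets. On the event (B.1), the chosen target is recovered by rounding $S_j(n)$. The system can therefore transmit $K$ bits, where

$$K\log2=\gamma\sum_{j\le d}\log\frac{n^{1/2-2\eta}}{\beta_j}+O(1)=\big\{\gamma(1/2-2\eta)^2+o(1)\big\}\frac{L^2}\ell.\tag{B.4}$$

The decoder is a symmetric function of the disturbances $D_t=Y_t-\mu(U_t)$.

### B.2 The Event

Since $F$ has no atoms, there are functions $r_1,\dots,r_K$ that are independent fair signs under $F$. The system transmits the word

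$$W_k=\operatorname{sign}\sum_{t\le n-m}r_k(U_t),\qquad k\le K,$$

where $\operatorname{sign}0=1$. For $\gamma=1$, it thus uses only past inputs and internal randomness, and so belongs to $\mathcal S_1$.

Let $W^*$ be the same word computed from all $n$ inputs. Define $A_n$ as the event that the decoded word differs from $W^*$ in at most $\eta K$ places. This event is symmetric.

Since $m/n\to0$, the central limit theorem gives $P(W_k\ne W_k^*)\to0$, and this probability does not depend on $k$. Markov's inequality and (B.1) imply $P(A_n)\to1$.

Under any $Q_p$, the decoded word is independent of $W^*$. The coordinates of $W^*$ are independent, and each takes either value with probability $1/2+O(n^{-1/2})$. With $h$ denoting the binary entropy function, the bound on the volume of a Hamming ball gives

$$Q_a^*(A_n)\le\exp\{-K(\log2-h(\eta)-o(1))\}.$$

By (B.4), this is at most $e^{-cL^2/\ell}$ for large $n$, provided that $c<\gamma/4$ and $\eta$ is small enough. □
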